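# A short proof of the likelihood limit for a random scale perturbation of an AR(1) process

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a stationary Gaussian AR(1) process, with coefficient $a$, observed through the multiplicative noise of Genon-Catalot and Kessler. At the true parameter, the exact log-likelihood and the log-likelihood given the infinite past differ by at most $a^2/(1-a^2)$ in mean square, whatever the sample size. This follows from the Cauchy–Schwarz inequality. One application of the ergodic theorem then gives the almost sure limit of the normalized log-likelihood.

MSC: primary 62M05; secondary 60F15, 60G35, 94A17.

Keywords: hidden Markov models, conditional likelihood, entropy rate, chi-square divergence.

Running title: Likelihood limit for a perturbed AR(1).

## 1 Introduction

A hidden Markov model (HMM) consists of an unobserved Markov chain $(U_n)$ and of observations $Z_n=F(U_n,\varepsilon_n)$, where the noise $(\varepsilon_n)$ is i.i.d. and independent of the chain. The log-likelihood of $(Z_1,\dots,Z_n)$ is a sum whose $i$-th term involves all the observations up to time $i$. These terms do not form a stationary sequence, so the ergodic theorem does not apply to them directly.

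For a finite hidden state space, Leroux (1992) obtained the limit of the normalized log-likelihood from the subadditive ergodic theorem. Genon-Catalot and Kessler (2004a, 2004b) studied a model on the real line, in which an AR(1) chain is multiplied by a heavy-tailed noise. The main theorem of the second paper (its Theorem 4.1) states that, at the true parameter, the normalized log-likelihood converges almost surely to minus the conditional entropy of one observation given the infinite past, and this entropy is finite. Their argument uses the explicit mixture form of the filter, iterated random Lipschitz maps, a stationary version of the filter and moment bounds for its weights.

The convergence is also a case of the Shannon–McMillan–Breiman theorem for densities, and later work on HMMs obtains it in this way (see Douc et al., 2011). Barron (1985) proved that theorem through a martingale inequality for logarithms of conditional densities. The simplest proof known to us, and the closest to ours, is the sandwich argument of Algoet and Cover (1988). They bound the growth rate of the likelihood from above by that of the likelihood given the infinite past, and from below by that of a Markov approximation of order $k$. They apply the ergodic theorem for each $k$, and then prove that the gap between the bounds closes as $k\to\infty$.

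In this paper, we show that for the present model the likelihood given the infinite past provides both bounds. No Markov approximation is needed, and there is no gap to close. The same estimate, taken at $n=1$, shows that the limit is finite. The only limit theorem in the proof is Birkhoff's, and it is applied to a single function.

Section 2 describes the model. Section 3 writes the two likelihoods as mixtures of one kernel. Section 4 contains the estimate and the theorem, and Section 5 discusses the scope of the method. The Appendix checks that our notation for the limit agrees with that of Genon-Catalot and Kessler (2004b).

## 2 Model and assumptions

Fix the true parameter $\theta_0=(a,\beta^2)$, with $a^2<1$ and $\beta^2>0$, and a number $\lambda>0$. All probabilities and expectations are taken under $\theta_0$. For $n\in\mathbb Z$, let

$$Z_n=U_n\varepsilon_n,\qquad U_n=aU_{n-1}+\eta_n. \tag{1}$$

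The sequences $(\eta_n)$ and $(\varepsilon_n)$ are i.i.d. and mutually independent. The variable $\eta_n$ has the $\mathcal N(0,\beta^2)$ density, denoted by $\varphi$. The variable $\varepsilon_n$ is distributed as $\pm\Gamma^{-1/2}$, where $\Gamma$ is exponential with parameter $\lambda$ and the sign is fair and independent of $\Gamma$.

We take the stationary solution $U_n=\sum_{j\ge0}a^j\eta_{n-j}$. The process $(U_n,Z_n)$ is then a fixed function of the shifts of an i.i.d. sequence, so it is stationary and ergodic.

The hidden chain has transition density $q(u,v)=\varphi(v-au)$. Its stationary density $g$ is that of $\mathcal N(0,\sigma^2)$, with $\sigma^2=\beta^2/(1-a^2)$. Since $(U_0,U_1)$ is a centered Gaussian pair with equal variances, its density is symmetric:

$$g(u)\,q(u,v)=g(v)\,q(v,u). \tag{2}$$

Given $U_n=u\neq0$, the observation $Z_n$ has density

$$f_u(z)=\frac{\lambda u^2}{|z|^3}\exp\Big(-\frac{\lambda u^2}{z^2}\Big),\qquad z\ne0, \tag{3}$$

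and $0<f_u(z)\le 1/|z|$. Almost surely, none of the $U_n$ or $Z_n$ is zero, so we disregard zero coordinates throughout.

We write $Z_{1:n}=(Z_1,\dots,Z_n)$ and $\underline Z_n=(Z_n,Z_{n-1},\dots)$.

## 3 Exact and conditional likelihoods

### 3.1 The exact likelihood

For $z=(z_1,\dots,z_n)$, the conditional density of $Z_{1:n}$ given $U_1=u_1$ is

$$k_n(u_1,z)=f_{u_1}(z_1)\int_{\mathbb R^{n-1}}\prod_{i=2}^n q(u_{i-1},u_i)f_{u_i}(z_i)\,du_2\cdots du_n .$$

We need only that $\int k_n(v,z)\,dz=1$ and that $0<k_n(v,z)\le|z_1\cdots z_n|^{-1}$. The density of $Z_{1:n}$ and the exact likelihood $L_n=L_n(\theta_0)$ are

$$p_n(z)=\int g(v)\,k_n(v,z)\,dv,\qquad L_n=p_n(Z_{1:n}). \tag{4}$$

For $n=1$, a Gaussian integral gives $p_1(z)=\lambda\sigma^2(z^2+2\lambda\sigma^2)^{-3/2}$. This function is continuous, positive and of order $|z|^{-3}$ at infinity. Hence

$$\mathbb E\,|\log L_1|=\int p_1(z)\,|\log p_1(z)|\,dz<\infty. \tag{5}$$

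### 3.2 Conditioning on the infinite past

Let $\mu(du\mid\underline Z_0)$ be a regular conditional distribution of $U_0$ given $\underline Z_0$. Since $\eta_1$ is independent of $(U_0,\underline Z_0)$, the conditional density of $U_1$ given $\underline Z_0$ is the random function

$$\pi(v)=\int q(u,v)\,\mu(du\mid\underline Z_0)=\mathbb E\big(q(U_0,v)\mid\underline Z_0\big). \tag{6}$$

The vector $Z_{1:n}$ is a function of $U_1$ and of the noises $\varepsilon_1,\dots,\varepsilon_n,\eta_2,\dots,\eta_n$, which are independent of $(U_1,\underline Z_0)$. Its conditional density given $\underline Z_0$, and the corresponding conditional likelihood, are therefore

$$\tilde p_n(z\mid\underline Z_0)=\int \pi(v)\,k_n(v,z)\,dv,\qquad \tilde L_n=\tilde p_n(Z_{1:n}\mid\underline Z_0). \tag{7}$$

Both $p_n$ and $\tilde p_n$ are positive and finite, by the bounds on $k_n$.

Write $\tilde p=\tilde p_1$. For $n\ge2$, the function $y\mapsto\tilde p_n(Z_{1:n-1},y\mid\underline Z_0)/\tilde L_{n-1}$ is a conditional density of $Z_n$ given $\underline Z_{n-1}$. By stationarity, so is $y\mapsto\tilde p(y\mid\underline Z_{n-1})$. The two thus agree almost surely at $y=Z_n$, which gives the usual chain rule

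$$\tilde L_n=\prod_{i=1}^n\tilde p(Z_i\mid\underline Z_{i-1})\quad\text{a.s.} \tag{8}$$

## 4 Main results

### 4.1 Statement of the problem

Set $D_n=\log(L_n/\tilde L_n)$. By (8),

$$\log L_n=\sum_{i=1}^n\log\tilde p(Z_i\mid\underline Z_{i-1})+D_n. \tag{9}$$

The terms of the sum form a stationary ergodic sequence. We must show that they are integrable and that $D_n/n\to0$ almost surely. Both facts will follow from one bound on $D_n$, which comes from the observation that (4) and (7) differ only in the density assigned to $U_1$.

### 4.2 Comparison of the two likelihoods

**Proposition 4.1.** *For all $n\ge1$,*

$$\mathbb E\,\frac{L_n}{\tilde L_n}=1,\qquad \mathbb E\,\frac{\tilde L_n}{L_n}\le\frac1{1-a^2}. \tag{10}$$

*Consequently,*

$$\mathbb E\,D_n^2\le\frac{a^2}{1-a^2}. \tag{11}$$

*Proof.* Conditioning on $\underline Z_0$ gives

$$\mathbb E\,\frac{L_n}{\tilde L_n}=\int p_n(z)\,dz=1,\qquad 
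\mathbb E\,\frac{\tilde L_n}{L_n}=\mathbb E\int\frac{\tilde p_n(z\mid\underline Z_0)^2}{p_n(z)}\,dz .$$

By (4), (7) and the Cauchy–Schwarz inequality,

$$\tilde p_n(z\mid\underline Z_0)^2\le p_n(z)\int\frac{\pi(v)^2}{g(v)}\,k_n(v,z)\,dv .$$

Divide by $p_n(z)$ and integrate in $z$. The kernel $k_n$ integrates to one, so

$$\mathbb E\,\frac{\tilde L_n}{L_n}\le\int\frac{\mathbb E\,[\pi(v)^2]}{g(v)}\,dv .$$

By (6) and the conditional Cauchy–Schwarz inequality, $\mathbb E\,[\pi(v)^2]\le\int g(u)\,q(u,v)^2\,du$. Using (2), we obtain

$$\mathbb E\,\frac{\tilde L_n}{L_n}\le\iint\frac{g(u)\,q(u,v)^2}{g(v)}\,du\,dv
=\iint\varphi(v-au)\,\varphi(u-av)\,du\,dv=\frac1{1-a^2}. \tag{12}$$

The last equality holds because the linear map $(u,v)\mapsto(u-av,\,v-au)$ has determinant $1-a^2$. This proves (10).

Finally, $x^2\le e^x+e^{-x}-2$ for all real $x$. Taking $x=D_n$ gives

$$\mathbb E\,D_n^2\le1+\frac1{1-a^2}-2=\frac{a^2}{1-a^2}.\qquad\square$$

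**Remark.** The first relation in (10) is the infinite-past half of the sandwich of Algoet and Cover (1988). The second replaces the rest of their argument, and its ingredients are classical. The two Cauchy–Schwarz steps are instances of the data processing inequality for the $\chi^2$-divergence (Ali and Silvey, 1966; Csiszár, 1967). The constant $a^2/(1-a^2)$ is the mean square contingency of a Gaussian pair (Pearson, 1904).

Passing through the hidden chain is also a known device for HMMs. Han et al. (2024) use it to bound Shannon information, and Douc et al. (2016) use it to bound likelihood ratios between two parameters. What we add is the use of the $\chi^2$ form to compare $L_n$ with $\tilde L_n$ uniformly in $n$.

### 4.3 The limit at the true parameter

We use Birkhoff's theorem in the following form: if $(\xi_i)$ is stationary and ergodic and $\mathbb E|\xi_1|<\infty$, then $n^{-1}\sum_{i=1}^n\xi_i\to\mathbb E\,\xi_1$ almost surely and in $L^1$.

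The next statement contains Theorem 4.1 of Genon-Catalot and Kessler (2004b), together with their Lemma 4.3.

**Theorem 4.1.** *The variable $\log\tilde p(Z_1\mid\underline Z_0)$ is integrable, with expectation*

$$H(\theta_0)=\mathbb E\int_{\mathbb R}\tilde p(z\mid\underline Z_0)\,\log\tilde p(z\mid\underline Z_0)\,dz. \tag{13}$$

*As $n\to\infty$, $\frac1n\log L_n(\theta_0)\to H(\theta_0)$ almost surely and in $L^1$.*

*Proof.* We have $\log\tilde p(Z_1\mid\underline Z_0)=\log L_1-D_1$, which is integrable by (5) and (11). Conditioning on $\underline Z_0$ gives (13).

By (11), $\mathbb E\sum_{n\ge1}(D_n/n)^2<\infty$. Hence $D_n/n\to0$ almost surely and in $L^2$. Now divide (9) by $n$ and apply Birkhoff's theorem to $\xi_i=\log\tilde p(Z_i\mid\underline Z_{i-1})$. $\square$

The proof of the main theorem is complete. If we also use the fact that a nonnegative martingale converges almost surely to a finite limit, (10) gives a sharper result.

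**Corollary 4.1.** *The sequence $D_n$ converges almost surely to a finite limit. In particular,*

$$\log\frac{L_n}{L_{n-1}}-\log\tilde p(Z_n\mid\underline Z_{n-1})\to0\quad\text{a.s.} \tag{14}$$

*Proof.* Let $M_n=L_n/\tilde L_n$. Using the conditional density of $Z_n$ found in Section 3.2, we get, for $n\geq 2$,

$$\mathbb E(M_n\mid\underline Z_{n-1})=\frac1{\tilde L_{n-1}}\int p_n(Z_{1:n-1},y)\,dy=M_{n-1}.$$

So $(M_n)$ is a positive martingale, and it has a finite almost sure limit $M$. By Fatou's lemma and (10), $\mathbb E(1/M)\le1/(1-a^2)$, so $M>0$ almost surely. Thus $D_n\to\log M$. The left side of (14) is $D_n-D_{n-1}$. $\square$

**Remark.** Genon-Catalot and Kessler (2004b) deduce their theorem from (14). They obtain (14) by shifting the $n$-th term of an almost surely convergent sequence by $n-1$ time units. Such a shift preserves the law of each term, so by itself it gives only convergence in probability. Corollary 4.1 confirms the almost sure statement.

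## 5 Concluding remarks and open problems

The noise density (3) was used only for (5), and to ensure that the densities (4) and (7) are positive and finite. The same proof, with the same constant, therefore covers an AR(1) chain observed in additive Gaussian noise. The Gaussian form of the chain entered Proposition 4.1 only through the value of the first double integral in (12). Finiteness of this integral is what makes the proof short. The theorems of Barron (1985) and of Algoet and Cover (1988) need no such condition and remain more general.

We have not used the explicit form of the filter, which is still the natural tool for computing the likelihood and for the approximations studied by Genon-Catalot and Kessler (2004b).

Like their main theorem, our argument concerns the true parameter: (10) relies on $\tilde p_n$ being the actual conditional density of the data. At other parameter values, Douc and Moulines (2012) obtain the limit for a large class of HMMs by proving exponential forgetting of the filter. We do not know whether a comparison as short as Proposition 4.1 can replace that step.

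## 6 Appendix: agreement of the two definitions of the limit

Genon-Catalot and Kessler (2004b, formulas (46), (47) and (51)) define $H(\theta_0)$ by (13), with $\int f_v(z)\,\nu(dv)$ in place of $\tilde p(z\mid\underline Z_0)$. Their $\nu$ is the almost sure weak limit, as $m\to\infty$, of the conditional law $\nu_m$ of $U_1$ given $(Z_0,\dots,Z_{-m})$. They note that $\nu$ is the conditional law of $U_1$ given $\underline Z_0$. For completeness, we verify this directly.

Lévy's theorem states that $\mathbb E(X\mid\mathcal F_m)\to\mathbb E(X\mid\bigvee_m\mathcal F_m)$ almost surely, for integrable $X$ and increasing $\sigma$-fields $\mathcal F_m$. Hence, almost surely, for all rational $r$,

$$\nu_m((-\infty,r])\to\mathbb P(U_1\le r\mid\underline Z_0)=\int_{-\infty}^r\pi(v)\,dv .$$

So the weak limit exists and equals $\pi(v)\,dv$. Since $k_1(v,z)=f_v(z)$, formula (7) gives $\int f_v(z)\,\nu(dv)=\tilde p(z\mid\underline Z_0)$, and the two definitions of $H(\theta_0)$ coincide.
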